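\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{The Price of State Information in Layered Block Fading Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear fading relay networks have the capacity pre-log of the cut-set bound when the destination is told every channel gain. We study what remains when each node knows only the gains of its own incoming links. The networks are layered, with $K$ antennas per layer and $m$ antennas per relay, and every hop contains a perfect matching. The gains are i.i.d.\ and constant over blocks of $T\ge 8mK$ symbols. For uniform fading over a large finite field, and for Rayleigh fading at high SNR, we prove an upper bound on the pre-log that holds for all relaying strategies. For fully connected layers the bound converges to $K(1-(K-m)/T)$ as the depth grows, and affine network coding attains this value. In this limit, therefore, no strategy can save any part of the packet header, and perfect local knowledge is worth exactly $m$ of the $K$ pilot symbols. In the same limit we find the pre-log for every transitive connectivity pattern, together with its exact dependence on the rate at which state information is supplied to the destination.
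\end{abstract}

\section{Introduction}

Dana \emph{et al.} \cite{Dana} showed that wireless erasure networks meet the cut-set bound, and Avestimehr, Diggavi, and Tse \cite{ADT} did the same for linear deterministic networks. Lim, Kim, and Chung \cite{LKC} joined the two models. They found that the capacity of a linear finite field fading network is given by the smallest expected rank of a cut. For Gaussian fading networks the cut-set bound is achievable within a gap that does not depend on the SNR \cite{ADT,NNC,KOE}. All of these results for random states give the destination the state of every link. A node can measure only the links that end at it, so in practice the remaining states must be carried by the network itself.

The usual remedy is a header that is mixed together with the data \cite{Chou}. With $K$ packets of $T$ symbols, the header takes $K$ symbols from each packet. The affine network coding of Gadouleau and Goupil \cite{GG} reduces this to $K-1$. Headers are essentially optimal when the relays are \emph{required} to forward random linear combinations \cite{SKK,JMFD}. If no node knows any gain, a single fully connected Rayleigh fading hop already limits the pre-log to $K(1-K/T)$ for $T\ge 2K$, by the theorem of Zheng and Tse \cite{ZT}; see \cite{SD} for noncoherent diamond networks. Neither argument applies when relays know their incoming gains and may code as they wish. The receiving side of a cut then holds all the gains that cross it, and the cut-set bound has pre-log $K$. Upper and lower bounds for two-relay networks with this local knowledge are given in \cite{Xu,Song}.

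In this paper we prove a converse for arbitrary relays with local knowledge, in both the finite field and the Rayleigh model. We consider layered networks with $K$ antennas per layer, $m$ antennas per relay, a perfect matching in every hop, and $T\ge 8mK$. The field size or the SNR tends to infinity first, and then the depth. In this limit each link of a hop beyond the matching costs at least $m^2$ symbols per block, where links are counted in the sparsest hop. The bound is tight for fully connected layers and, more generally, for transitive connectivity. For these networks it also determines how much state information the destination needs in order to reach the pre-log of \cite{LKC}. We are not aware of an earlier converse that matches the header length in this model.

The proof resamples a relay's observation while holding fixed the channel input and the relay's output. Conditionally independent copies come from Zhang and Yeung \cite{ZY}, and copies of a relay's observation also appear in converses for the primitive relay channel \cite{WO}. Our use of them resembles the proof that a point and a line through it have no extractable common information \cite{CMRSV}. One step bounds the probability that independent gains align, in the spirit of \cite{DJ}. The main new ingredient is a backward recursion over the layers, which follows only the state information that later relays retain.

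\section{Problem Statement and Preliminaries}\label{sec:model}

The network has layers $0,\ldots,L+1$, where $L\ge1$. Each layer has $K=Nm$ antennas, divided into $N$ groups of $m$. Layer $0$ is a single source node and layer $L+1$ is a single destination node. In the other layers each group is a separate relay. Hop $l$ is a bipartite graph from the groups of layer $l-1$ to those of layer $l$, and we assume that \emph{every hop contains a perfect matching}. We write $\mc N_u$ for the input neighbors of group $u$ in the hop under discussion.

Time is divided into blocks of $T$ symbols. In block $t$, layer $l$ sends a $K\times T$ matrix $X_l(t)$, whose $u$th group of rows is $X_{l,u}(t)$. Group $u$ of layer $l$ observes
\begin{equation}
Z_{l,u}(t)=\big(S_{l,u}(t),Y_{l,u}(t)\big),\qquad
Y_{l,u}(t)=S_{l,u}(t)X_{l-1}(t)+W_{l,u}(t).
\end{equation}
The $m\times K$ matrix $S_{l,u}(t)$ vanishes outside the column groups in $\mc N_u$. Its other entries are the \emph{gains}. All gains and noises are independent of one another and of the message. We treat two models.
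\begin{itemize}
\item \emph{Finite field.} Signals lie in $GF(q)$, the gains are uniform, and $W=0$. Put $\Lambda=\log q$ and $\kappa=1$.
\item \emph{Gaussian.} Signals are complex, gains and noises are $\mc{CN}(0,1)$, and each antenna has expected average power at most $P$, with $P$ large. Put $\Lambda=\log P$ and $\kappa=\log\Lambda$.
\end{itemize}
Logarithms are binary. A variable without the index $t$ stands for the whole sequence, $t=1,\ldots,n$.

A code of rate $R$ conveys a uniform message $M\in[2^{nTR}]$ in $n$ blocks. The source input is a function of $M$. The input of a relay in block $t$ is any function of its earlier observations; the converse even allows it to depend on future ones. A helper who sees all the gains sends the destination one of $2^{n\gamma\Lambda}$ indices, so $\gamma=0$ means purely local knowledge. The destination decodes from this index and $(Z_{L+1,u})_u$. The capacity $C$ is the supremum of the rates for which the error probability can be made to vanish as $n\to\infty$.

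Constants in $O(\cdot)$ depend only on $K,T,L$. We write
\[
a\lesssim b\quad\text{if}\quad a\le b+O(n\kappa).
\]

We will discard parts of signals by quantizing them at a \emph{level} $b$. In the finite field model the levels are $0$ and $\Lambda$, with $[x]_0=x$ and $[x]_\Lambda=0$. In the Gaussian model the levels are $0,1,\ldots,\lceil\Lambda\rceil$, and $[x]_b$ rounds the real and imaginary part of each entry to a multiple of $2^{b/2}$. In both cases $[x]_b$ determines $[x]_0$ up to $b+O(1)$ bits per entry. Any random array of $O(n)$ levels has entropy $\lesssim0$.

\section{Main Result}

\subsection{General layered networks}

The matchings give $N$ disjoint paths of $m$ antennas each. With all gains known at the destination, the pre-log of the capacity is therefore $K$ \cite{LKC,KOE}. Our main result bounds the capacity without this knowledge.

\begin{theorem}\label{th:converse}
Suppose that each of the hops $1,\ldots,L$ has at least $e\ge N$ edges and that $T\ge 8mK$. Let
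\[
h=m^2(e-N),\qquad \lambda=\frac{T}{8K}.
\]
Then, in both models,
\begin{equation}\label{eq:main}
TC\le\Big(KT-h+\gamma+\frac{h}{1+\lambda+\cdots+\lambda^L}\Big)\Lambda+O(\kappa).
\end{equation}
\end{theorem}

The proof is in Sections \ref{sec:ff} and \ref{sec:gauss}. The fraction in (\ref{eq:main}) tends to zero as $L\to\infty$, exponentially fast if $T>8K$.

\subsection{Fully connected and transitive networks}

Call the network \emph{transitive} if all hops have the same graph, $u\in\mc N_u$ for every $u$, and $v\in\mc N_u$ implies $\mc N_v\subseteq\mc N_u$. Fully connected layers are transitive. So are disjoint cliques and triangular patterns.

\begin{theorem}\label{th:cap}
Consider a transitive network with $e$ edges per hop. Let $h=m^2(e-N)$, $0\le\gamma\le h$, and $T\ge 8mK$. In both models and for every $L$,
\begin{equation}\label{eq:ach}
TC\ge(KT-h+\gamma)\Lambda-O(\kappa).
\end{equation}
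Consequently,
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}\liminf_{\Lambda\to\infty}\frac C\Lambda
=\lim_{L\to\infty}\limsup_{\Lambda\to\infty}\frac C\Lambda
=K-\frac{h-\gamma}{T}.
\end{equation}
For fully connected layers and $\gamma=0$, this limit is $K\big(1-\frac{K-m}{T}\big)$.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{th:converse} it suffices to prove (\ref{eq:ach}). We treat the finite field here and the Gaussian model in Section \ref{sec:gauss}. The scheme is a block version of affine network coding \cite{GG}.

Let $J$ be the $K\times m$ stack of $N$ identity matrices, and let $d_u=|\mc N_u|$. Relay $u$ forwards $(S_uJ)^{-1}Y_u$ with a delay of one block. The destination inverts the last hop and obtains $X_L=FX_0$. The matrix $F$ is invertible and satisfies $FJ=J$. By transitivity, its $u$th row group $F_u$ is supported on $\mc N_u$.

Draw the entries of $X_0$ independently and uniformly. In group $u$, the first $m(d_u-1)$ columns are pilots known to the destination. This gives $h$ pilot symbols, and the other $KT-h$ entries are data.

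The destination decodes the groups in order of increasing $d_u$. Consider the class of all $v$ with $\mc N_v=\mc N_u$. Every other member of $\mc N_u$ has smaller degree and is already decoded. Let $\Pi$ consist of $J$ and the first $m(d_u-1)$ columns of $X_0$, restricted to the row groups in $\mc N_u$. The destination knows this square matrix. For each $v$ in the class it also knows $F_v\Pi$, and hence $F_v$. Since $F$ is block triangular with respect to the classes, the diagonal block of this class is invertible, and the class can be decoded.

The scheme inverts only the hop matrices, the matrices $S_uJ$, and the matrices $\Pi$. Their determinants are nonzero polynomials of bounded degree in independent uniform variables. The error probability per block is therefore $O(1/q)$, and this remains true for some fixed value of the pilots. By Fano's inequality, an outer code achieves $(KT-h)\Lambda-O(1)$ bits per block.

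Finally, $FJ=J$ shows that $h$ entries specify $F$. In a fraction $\gamma/h$ of the blocks the helper sends these entries and the source replaces the pilots by data. This adds $\gamma\Lambda$ bits per block.
\end{IEEEproof}

\begin{remark}
For the networks of Theorem \ref{th:cap}, in the limit (\ref{eq:limit}), the pre-log $K$ is reached exactly when the destination receives at least $h$ symbols of state information per block. Below this rate each state symbol buys one message symbol.
\end{remark}

\begin{example}
Take three fully connected layers of four single-antenna relays, with $T=320$ and $\gamma=0$. The cut-set bound allows $1280$ symbols per block, and training all four antennas leaves $1264$. The optimum lies between $1268$ and $1268.011$.
\end{example}

\section{Proof of Theorem \ref{th:converse} for Finite Field Networks}\label{sec:ff}

The argument is written so that it applies to both models. It uses the model only through (\ref{eq:basic}) and five properties (P1)--(P5). We check these here for the finite field and in Section \ref{sec:gauss} for the Gaussian model.

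The idea is as follows. A relay that keeps all its data from a block must produce an output that depends on the gains of that block. This dependence takes up room in the output. If too little room is left for it, the relays must be discarding data, and each discarded row costs $T$ symbols. The retained part of the preceding layer then has even less room. Thus a small excess rate grows from layer to layer toward the source.

\subsection{Views of a layer}

Fix a code of achievable rate $R$, with $n$ so large that the Fano term is at most $n$. Put $X_{-1}=M$ and
\[
\delta=nTR-(KT-h+\gamma)n\Lambda,\qquad D_l=KTn\Lambda-H([X_l]_0).
\]
For $0\le l\le L$,
\begin{equation}\label{eq:basic}
I(X_l;Z_{l+1,u})\lesssim mTn\Lambda,\qquad D_l\gtrsim0,\qquad
I(M;[X_l]_0)\gtrsim(KT-h)n\Lambda+\delta .
\end{equation}
In the finite field the first two bounds count symbols. The third follows from Fano's inequality and data processing, since the helper's index has entropy at most $n\gamma\Lambda$. Also, $X_{l,1},\ldots,X_{l,N}$ are conditionally independent given $X_{l-1}$. For $l=0$ this is trivial.

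A \emph{view} of layer $l$ is a random array of levels $B=(B_u(t))$. It may be defined on an extension of the probability space and may depend on everything else in any way. With it we associate
\[
V_u=\big(B,\,([X_{l,u}(t)]_{B_u(t)})_t\big),\qquad V=(V_1,\ldots,V_N),
\]
and two numbers,
\[
\sigma(B)=mT\,\E\sum_{u,t}B_u(t),\qquad
\eta(B)=hn\Lambda-\sum_uH(V_u|X_{l-1}).
\]
The first measures how much the view discards. The second measures how far the channel randomness in the view falls short of a full header. Clearly $\sigma\ge0$ and $\eta\le hn\Lambda$. Since $H([X_l]_0|V)\lesssim\sigma(B)$, (\ref{eq:basic}) gives
\begin{equation}\label{eq:MV}
I(M;V)\gtrsim(KT-h)n\Lambda+\delta-\sigma(B).
\end{equation}

For the \emph{full view} $B=0$, conditional independence gives
\[
\sum_uH(V_u|X_{l-1})=H([X_l]_0|X_{l-1})\le H([X_l]_0)-I(M;[X_l]_0).
\]
Hence the full view of layer $l$ satisfies
\begin{equation}\label{eq:full}
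\sigma=0,\qquad \eta\gtrsim\delta+D_l .
\end{equation}

\subsection{One relay}

Fix a view of a layer $l\ge1$ and a relay $u$ of that layer. Abbreviate $X=X_{l-1}$, $Z=(S,Y)=Z_{l,u}$, $G=V_u$, and $k=m|\mc N_u|$. Then $H(G|Z)\le H(B)\lesssim0$. Put
\[
\eta_u=m(k-m)n\Lambda-H(G|X).
\]

\begin{lemma}\label{le:relay}
There are a number $\epsilon_u\ge0$ and a random sequence of levels $A=(A(t))$ such that
\begin{equation}\label{eq:relay1}
\E\sum_tA(t)\lesssim\epsilon_u,\qquad \eta_u\lesssim2K\epsilon_u,
\end{equation}
and such that $U=(G,S,A,[Y]_A)$ satisfies
\begin{equation}\label{eq:relay2}
I(X;U)\lesssim mTn\Lambda-(T-2K)\epsilon_u-\eta_u+D_{l-1}/N.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $(X,G)$, draw $Z^j=(S^j,Y^j)$, $j=1,\ldots,N+1$, independently from the conditional law of $Z$. Each triple $(X,G,Z^j)$ has the law of $(X,G,Z)$. Write $Z^{\le j}=(Z^1,\ldots,Z^j)$.

Let $r_j(t)$ be $\Lambda$ times the rank of the stack of $S^1(t),\ldots,S^j(t)$. Define
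\[
\phi_j(t)=r_{j+1}(t)-r_j(t)\ge0,\qquad
\rho_j=\E\sum_tr_j(t),\qquad
\epsilon_u=\frac{\rho_{N+1}-\rho_1}{N}.
\]
Let $A^j(t)$ be the smallest level that is at least $\min\{\phi_j(t),\Lambda\}$. We use four properties.
\begin{itemize}
\item[(P1)] $\rho_1=mn\Lambda+O(n)$.
\item[(P2)] $H([X]_0|Z^{\le j})\lesssim T(Kn\Lambda-\rho_j)$.
\item[(P3)] If $S^{\le j}(t)$ is fixed and $S^{j+1}(t)$ is replaced by a fresh gain matrix, then
$\E\,2^{-(K+m)\phi_j(t)}\le O(1)\,2^{m(r_j(t)-k\Lambda)}$.
\item[(P4)] $H([Y^{j+1}]_{A^j}|Z^{\le j},S^{j+1})\lesssim0$.
\end{itemize}
In the finite field, (P1) holds because $S(t)$ has rank $m$ with probability $1-O(1/q)$. Property (P2) counts the solutions of a linear system. For (P3), reduce the fresh matrix modulo the row space of the stack. The result is a uniform $m\times k'$ matrix with $k'=k-r_j(t)/\Lambda$, and $\phi_j(t)$ is $\Lambda$ times its rank. That rank equals $i$ with probability at most $q^{i(m+k')-mk'}$, so the expectation is at most $(m+1)q^{-mk'}$. For (P4), either $\phi_j(t)=0$ and $Y^{j+1}(t)$ is determined by the conditioning, or the level is $\Lambda$ and the quantized value is constant.

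\emph{Step 1: the copies reveal much about $X$.}
By (P2), $I(X;Z^{\le N+1})\gtrsim T\rho_{N+1}-D_{l-1}$. By (\ref{eq:basic}) and (P1), $I(X;Z^1)\lesssim T\rho_1$. Therefore
\begin{equation}\label{eq:step1}
\frac1N\sum_{j=1}^NI(X;Z^{j+1}|Z^{\le j})\gtrsim T\epsilon_u-D_{l-1}/N.
\end{equation}

\emph{Step 2: the contribution of the gains.}
Conditional independence of the copies, and independence of $S$ and $X$, give
\[
I(S^{j+1};X,Z^{\le j})\le I(S;X,G)=I(S;G|X)\le H(G|X).
\]
Hence
\[
0\le I(X;S^{j+1}|Z^{\le j})\le H(G|X)-I(S^{j+1};S^{\le j}).
\]
The Donsker--Varadhan inequality states that $I(S^{j+1};S^{\le j})\ge\E f-\log\E'2^f$, where $\E'$ is taken under the product of the two marginals. We choose
\[
f=\sum_t\big[m(k\Lambda-r_j(t))-(K+m)\phi_j(t)\big].
\]
The marginal of $S^{j+1}$ is i.i.d.\ over the blocks, so (P3) gives $\log\E'2^f\le O(n)$. Thus
\[
I(S^{j+1};S^{\le j})\gtrsim mkn\Lambda-m\rho_j-(K+m)(\rho_{j+1}-\rho_j).
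\]
Over $j=1,\ldots,N$, the average of $\rho_j$ is at most $\rho_1+(N-1)\epsilon_u$, and the average of $\rho_{j+1}-\rho_j$ is $\epsilon_u$. Using (P1) and $m(N-1)+K+m=2K$, we obtain
\begin{equation}\label{eq:step2}
0\le\frac1N\sum_{j=1}^NI(X;S^{j+1}|Z^{\le j})\lesssim2K\epsilon_u-\eta_u .
\end{equation}
This proves the second part of (\ref{eq:relay1}).

\emph{Step 3: the contribution of the signals.}
Let $U^j=(G,S^{j+1},A^j,[Y^{j+1}]_{A^j})$. By (P4) and $H(G|Z^1)\lesssim0$, the discrete components of $U^j$ have entropy $\lesssim0$ given $(Z^{\le j},S^{j+1})$. Therefore
\begin{align*}
I(X;Y^{j+1}|Z^{\le j},S^{j+1})&\lesssim I(X;Z^{j+1}|Z^{\le j},U^j)\\
&\le I(X;Z^{j+1}|U^j)+I(Z^{\le j};Z^{j+1}|X,U^j).
\end{align*}
Now $U^j$ contains $G$ and is a function of $(G,A^j,Z^{j+1})$. So the last term is at most
\[
I(Z^{\le j};Z^{j+1},A^j|X,G)\le H(A^j)\lesssim0.
\]
For the same reason,
\[
I(X;Z^{j+1}|U^j)=I(X;Z^{j+1},G,A^j)-I(X;U^j)\lesssim mTn\Lambda-I(X;U^j).
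\]
We conclude that
\begin{equation}\label{eq:step3}
I(X;Y^{j+1}|Z^{\le j},S^{j+1})\lesssim mTn\Lambda-I(X;U^j).
\end{equation}

Split each term of (\ref{eq:step1}) by the chain rule and insert (\ref{eq:step2}) and (\ref{eq:step3}). This shows that $\frac1N\sum_jI(X;U^j)$ obeys the bound (\ref{eq:relay2}). To return to the original space, choose $j$ uniformly and independently of everything else. Then draw $A$ from the conditional law of $A^j$ given $(X,G,Z^{j+1})$, evaluated at $(X,G,Z)$. We have $I(X;U)\le\frac1N\sum_jI(X;U^j)$ and $\E\sum_tA(t)\le\epsilon_u+n$.
\end{IEEEproof}

\subsection{One layer}

\begin{lemma}\label{le:layer}
Let a view of layer $l\ge1$ have parameters $(\sigma,\eta)$. Then there are a number $\epsilon\ge0$ and a view of layer $l-1$, with parameters $(\sigma',\eta')$, such that
\begin{equation}\label{eq:layer}
\eta\lesssim2K\epsilon,\qquad
\sigma'\lesssim mT\epsilon,\qquad
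\eta'\gtrsim\delta+(T-2K)\epsilon+\eta-\sigma-D_{l-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{le:relay} to every relay, obtaining $\epsilon_u$, $A_u$, and $U_u$ on a common probability space. Put $\epsilon=\sum_u\epsilon_u$ and $U=(U_1,\ldots,U_N)$. Since the hop has at least $e$ edges, $\sum_u\eta_u\ge\eta$. This gives the first inequality.

Write $X=X_{l-1}$, with row groups $X_1,\ldots,X_N$, and $X^-=X_{l-2}$. Let $\Theta=(B,A_1,\ldots,A_N)$, so that $H(\Theta)\lesssim0$. Each $U_u$ is a function of $(Z_{l,u},\Theta)$. The observations $Z_{l,u}$ are conditionally independent given $X$, and $M\to X^-\to X\to(Z_{l,u})_u$ is a Markov chain. Hence each of
\[
I(M;U|X^-),\qquad I(X^-;U|X),\qquad I(U_1,\ldots,U_{u-1};U_u|X)
\]
is at most $2H(\Theta)$. The chain rule and (\ref{eq:relay2}) now give
\begin{align}
I(M;U)+I(X;U|X^-)&\lesssim I(X;U)\lesssim\sum_uI(X;U_u)\nonumber\\
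&\lesssim KTn\Lambda-(T-2K)\epsilon-\eta+D_{l-1}.\label{eq:volume}
\end{align}
It remains to find a view $B'$ of layer $l-1$ with $\sigma'\lesssim mT\epsilon$ and
\begin{equation}\label{eq:noise}
\sum_vH(V'_v|X^-)\lesssim I(X;U|X^-).
\end{equation}
Indeed, $U$ contains $V$, so (\ref{eq:MV}), (\ref{eq:volume}), and (\ref{eq:noise}) imply the last inequality in (\ref{eq:layer}).

For the moment regard the gains of one block as indeterminates. Let $\mc U$ be a set of receiving relays, and consider the submatrix with row groups $\mc U$ and column groups $1,\ldots,v$. By K\"onig's theorem, its rank is $m$ times the size of a largest matching in the corresponding subgraph. So the rank increases by $0$ or $m$ when group $v$ is added. Call $v$ a \emph{pivot} of $\mc U$ if the increase is $m$. Because the hop has a perfect matching, $\mc U$ has exactly $|\mc U|$ pivots.

The index $v$ is a pivot if and only if $X_v(t)$ is a linear combination of
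\begin{equation}\label{eq:solve}
(S_u(t)X(t))_{u\in\mc U}\quad\text{and}\quad X_{v+1}(t),\ldots,X_N(t),
\end{equation}
with coefficients that are rational functions of the gains. By Cramer's rule these functions can be taken to have bounded degree. This description also shows that a pivot of $\mc U$ is a pivot of every larger set.

In block $t$, order the relays by increasing level $A_u(t)$, and let $\mc U_i$ consist of the first $i$. Exactly one pivot $v$ of $\mc U_i$ is not a pivot of $\mc U_{i-1}$. For this $v$, let $B'_v(t)$ be the $i$th smallest level. Then $(B'_v(t))_v$ is a permutation of $(A_u(t))_u$, so $\sigma'\lesssim mT\epsilon$. Moreover,
\begin{itemize}
\item[(P5)] $H(V'_v|U,X_{>v})\lesssim0$, where $X_{>v}=(X_{v+1},\ldots,X_N)$.
\end{itemize}
To see this in the finite field, note that $U$ determines $B'$ and that only blocks with $B'_v(t)=0$ matter. In such a block $U$ contains $S_u(t)$ and $Y_u(t)$ for all $u\in\mc U_i$. Then (\ref{eq:solve}) determines $X_v(t)$ unless one of boundedly many denominators vanishes. That event has probability $O(1/q)$ and contributes $O(\Lambda/q)=O(1)$ bits per block.

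By conditional independence of the $X_v$ given $X^-$, and then by (P5),
\begin{align*}
I(X;U|X^-)&=\sum_vI(X_v;U,X_{>v}|X^-)\\
&\gtrsim\sum_vI(X_v;V'_v|X^-)\gtrsim\sum_vH(V'_v|X^-).
\end{align*}
The last step uses $H(V'_v|X_v)\le H(B')\lesssim0$. This proves (\ref{eq:noise}).
\end{IEEEproof}

\subsection{The recursion}

Give each view the potential
\[
\Phi=\eta-\frac{\sigma}{2m}\le hn\Lambda .
\]
Take a view of layer $l$ with potential $\Phi$, and apply Lemma \ref{le:layer}. Since $T\ge8mK$, we have $T/2\ge2K$ and $\lambda\ge m$. The resulting view of layer $l-1$ therefore has potential
\begin{align*}
\Phi'&\gtrsim\delta+(T/2-2K)\epsilon+\eta-\sigma-D_{l-1}\\
&\gtrsim\delta+2\lambda\eta-\sigma-D_{l-1}\\
&\ge\delta+2\lambda\Phi-D_{l-1}.
\end{align*}
By (\ref{eq:full}), the full view of layer $l-1$ has potential $\gtrsim\delta+D_{l-1}$. The term $D_{l-1}$ cancels in the average of these two bounds. So at least one of the two views has potential $\gtrsim\delta+\lambda\Phi$.

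The full view of layer $L$ has potential $\gtrsim\delta$. After $L$ steps we reach a view of layer $0$, and we conclude that
\[
(1+\lambda+\cdots+\lambda^L)\,\delta\lesssim hn\Lambda .
\]
Dividing by $n$ gives (\ref{eq:main}).

\section{Gaussian Networks}\label{sec:gauss}

Let $\|\cdot\|$ be the Frobenius norm. We use two standard facts.
\begin{itemize}
\item[(G1)] Let $\xi$ lie in the lattice $\theta\,\mathbb Z[i]^a$, where $\theta$ and a point $c$ are functions of $\Omega$. If $\|\xi-c\|\le\theta\Delta$, then $H(\xi|\Omega)=O(1+\E\log(1+\Delta))$. To see this, code $\xi$ with probabilities proportional to $(1+\|\xi-c\|/\theta)^{-2a-1}$.
\item[(G2)] For a fixed nonzero real polynomial $p$ of degree at most $a$, and a fixed log-concave probability density, $\Pr\{|p|\le x\}=O(x^{1/a})$ \cite{CW}. In particular, the logarithm of the modulus of a nonzero rational function of the gains is integrable.
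\end{itemize}

\subsection{Proof of Theorem \ref{th:converse}}

The first two bounds in (\ref{eq:basic}) are maximum entropy bounds under the power constraint. For the third, write $Z_{l+1}=(Z_{l+1,u})_u$. Fano's inequality and data processing give $I(M;Z_{l+1})\gtrsim nTR-n\gamma\Lambda$. Also,
\[
I(M;Z_{l+1}|[X_l]_0)\le I(X_l;Z_{l+1}|[X_l]_0)=O(n),
\]
because $X_l-[X_l]_0$ has bounded entries. Together these give the third bound.

In Lemma \ref{le:relay} we change only the definition of $r_j$. Fix a block and omit $t$. Let $\bar S$ and $\bar Y=\bar SX+\bar W$ be the stacks of the first $j$ copies, and put
\[
\Sigma=I+P\bar S^*\bar S,\qquad r_j=\log\det\Sigma .
\]
Writing $S'=S^{j+1}$, we then have
\[
\phi_j=\log\det(I_m+PS'\Sigma^{-1}S'^*)\ge0 .
\]
Let $\hat X$ minimize $\|x\|^2/P+\|\bar Y-\bar Sx\|^2$ over $x$. It is a function of $Z^{\le j}$. Completing the square gives
\begin{equation}\label{eq:ellipsoid}
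\|(\Sigma/P)^{1/2}(X-\hat X)\|^2\le\Delta^2:=\|X\|^2/P+\|\bar W\|^2 .
\end{equation}
Each copy has the original marginal law, so $\sum_t\E\Delta(t)^2=O(n)$.

\emph{(P1).} This is the familiar estimate $\E\log\det(I+PSS^*)=m\Lambda+O(1)$ for an $m\times k$ Gaussian matrix with $k\ge m$.

\emph{(P2).} Put $Q=\Sigma/\big(P(1+\|\bar S\|^2)\big)$, so that $Q\preceq I$. Code $[X]_0$ with probabilities proportional to $\exp(-\|Q^{1/2}(x-\hat X)\|^2)$. Since $Q\preceq I$, comparison with an integral over unit cubes bounds the normalizing sum by $O((\det Q)^{-T})$. By (\ref{eq:ellipsoid}), $\|Q^{1/2}([X]_0-\hat X)\|^2\le2\Delta^2+O(1)$. The expected code length for this block is thus at most
\[
-T\,\E\log\det Q+O(1+\E\Delta^2)=T(K\Lambda-\E r_j)+O(1+\E\Delta^2).
\]
Summing over the blocks gives (P2).

\emph{(P3).} Restrict all matrices to the $k$ columns heard by the relay. This does not change $\det\Sigma$. Bound the Gaussian density by a constant and substitute $\Gamma=\sqrt P\,S'\Sigma^{-1/2}$. Then
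\[
\E\,2^{-(K+m)\phi_j}\le\Big(\frac{\det\Sigma}{P^k}\Big)^m
\int_{\mathbb C^{m\times k}}\det(I+\Gamma^*\Gamma)^{-(K+m)}\,d\Gamma .
\]
For positive definite $\Sigma_0$ and $a>k$, integration over one row $g$ gives
\[
\int\det(\Sigma_0+g^*g)^{-a}\,dg=c_a(\det\Sigma_0)^{1-a},\qquad c_a<\infty.
\]
Integrating over the $m$ rows in turn uses the exponents $K+m,\ldots,K+1$, all larger than $k$. So the integral is finite, and (P3) follows.

\emph{(P4).} Write $Y^{j+1}=S'X+W'$. The squared operator norm of $S'(\Sigma/P)^{-1/2}$ is at most $2^{\phi_j}$. By (\ref{eq:ellipsoid}),
\[
\|Y^{j+1}-S'\hat X\|\le2^{\phi_j/2}\Delta+\|W'\|.
\]
If $\phi_j\le\Lambda$, the spacing at level $A^j$ is at least $2^{\phi_j/2}$, and we take the center $S'\hat X$. Otherwise the spacing is at least $\sqrt P$. We then take the center $0$ and use $\|Y^{j+1}\|\le\sqrt P\,\|S'\|\Delta+\|W'\|$. Now (G1), summed over the blocks, gives (P4).

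\emph{(P5).} Let $b=B'_v(t)$. For each $u\in\mc U_i$, the variable $U$ contains $S_u$ and determines $S_uX$ within $O(2^{b/2})+\|W_u\|$. By (\ref{eq:solve}), $(U,X_{>v})$ determines $X_v$ within $O\big(2^{b/2}\beta(1+\sum_u\|W_u\|)\big)$. Here $\beta$ is the largest modulus among the finitely many coefficients that occur in (\ref{eq:solve}). By (G2), $\E\log(1+\beta)<\infty$, so (G1) gives (P5).

The rest of Section \ref{sec:ff} applies unchanged. This completes the proof of Theorem \ref{th:converse}.

\subsection{Proof of Theorem \ref{th:cap}}

Use the same scheme as in the finite field. For a large constant $c$, put $\alpha=\sqrt P\,\Lambda^{-c}$ and $\theta=\Lambda^{3c}/\sqrt P$. Let the entries of $X_0/\alpha$ be uniform on a grid of spacing $\theta$ in the unit square. A relay stays silent whenever an entry of its output would exceed $\sqrt P$ in modulus. The destination divides its received signal by $\alpha$, decodes as before, and rounds to the grid.

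Without noise the scheme is a fixed finite sequence of arithmetic operations. Its divisors are nonzero rational functions of the gains and of $X_0/\alpha$. Couple each grid variable to a continuous uniform variable within distance $O(\theta)$, and apply (G2). With probability $1-O(1/\Lambda)$, all gains and noises have modulus at most $\Lambda$, and all divisors have modulus between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. These exponents do not depend on $c$.

On this event all signals are at most $\alpha\Lambda^{O(1)}$, so for large $c$ no relay is silenced. With $\Lambda$ bits per entry, the helper describes $F$ within $\Lambda^{O(1)}/\sqrt P$. The total error before rounding is then at most $\Lambda^{O(1)}/\alpha$, which is less than $\theta/2$ for large $c$. So the data are decoded correctly. Each data symbol carries $\Lambda-O(\log\Lambda)$ bits, and Fano's inequality gives (\ref{eq:ach}).

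\begin{remark}
The proof does not cover $T<8mK$. It also does not show that Theorem \ref{th:converse} is tight for graphs that are not transitive. The constants in the error terms depend on $L$, so we make no claim about the opposite order of limits in (\ref{eq:limit}).
\end{remark}

\end{document}
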